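\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\JCW}{\mathrm{JCW}}

\title{One Random Guess: A Covering-Free Approach to the Finite-Sample Feasibility of ReliableNet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reliability constraint that holds on the training sample need not hold in the population, because the model was fitted to that sample. For the probability of confident misclassification, Akazan et al.\ prove that an explicit slack in a smoothed empirical constraint closes this gap. Their proof is the standard one: it discretizes the parameter set, quotes a covering-number estimate, and takes a union bound. We give a proof without these three steps. We guess the worst parameter by drawing one random point, and apply Hoeffding's inequality to one function determined by the guess. The guess is accurate with a probability that does not depend on the data, and this probability cancels from both sides of the final inequality. We obtain the feasibility theorem and the two-sided concentration theorem behind it in full generality, with $d\ln(3n)$ improved to $d\ln(n+1)$.
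\end{abstract}

\section{Introduction}
\label{sec_intro}

Classifiers are often deployed so that uncertain predictions go to a human and confident ones are acted upon. The errors that escape inspection are then the confident ones. The ReliableNet method of Akazan, Mugenga, Geletu, Ngnotchouye and Karambal \cite{reliablenet} aims to keep their probability, called the \emph{Joint Confident-Wrong} (JCW) probability, below a budget $\alpha$. It does so by constraining the sample average of a smooth upper bound on the indicator of a confident error.

The main guarantee for this method is a finite-sample feasibility theorem \cite[Theorem~4.6]{reliablenet}. With high probability, every parameter that meets the empirical constraint with an explicit slack $\delta_n$ also meets the true constraint. The work lies in a uniform concentration bound \cite[Theorem~4.5]{reliablenet}, which is needed because the trained parameter depends on the sample. The existing proof removes this dependence by preparing, in advance, a finite list containing a neighbor of every possible parameter. It therefore rests on a separate geometric lemma, which constructs the list and bounds its length.

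We show that no list is needed. Suppose that the parameters lie in a ball of radius $R$ in $\mathbb R^d$, and draw one uniform point from the concentric ball of radius $R+R/n$. Whichever parameter the data single out, the point lands within $R/n$ of it with probability exactly $(n+1)^{-d}$. Since the point is independent of the data, the concentration inequality for a fixed function applies there. Comparing these two facts proves the theorem.

This note makes two contributions.
\begin{itemize}
\item We prove both theorems without a net, a packing argument, a union bound or a change of measure. No lemma of \cite{reliablenet} is assumed. The only concentration result used is Hoeffding's inequality for a single function, whose short proof we include.
\item The same argument gives a smaller slack, with $\ln(n+1)$ in place of $\ln(3n)$, for every bounded parameter set.
\end{itemize}

Section~\ref{sec_related} discusses earlier proofs and the origins of the ideas. Section~\ref{sec_formulation} fixes the setting, Section~\ref{sec_method} contains the proof, and Section~\ref{sec_conclusion} closes with its scope.

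\section{State-of-the-Art}
\label{sec_related}

Three bodies of work bear on the argument: discretization, PAC-Bayes bounds, and averaging over volume.

The first is \emph{discretization}. Finite-sample feasibility has been studied for chance constraints \cite{luedtke}, for expectation constraints \cite{wang}, and for smoothed chance constraints \cite{pena}. For a Lipschitz family, the usual method combines a finite net, a pointwise tail bound and a union bound; see \cite{sutherland} for a classroom treatment. This is the method of \cite{reliablenet}, and it is the simplest earlier proof that we know. It quotes the estimate $(3R/\kappa)^d$ for the size of a $\kappa$-net. To prove that estimate, one takes a maximal separated set, deduces from maximality that it is a net, checks that the balls of half the radius are disjoint, and compares volumes \cite[Section~4.2]{vershynin}. Of these steps we retain only the ratio of the volumes of two balls.

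The second is the \emph{PAC-Bayes} method, surveyed by Alquier \cite{alquier}, which also avoids nets. It integrates an exponential moment against a prior and applies the Donsker--Varadhan formula. For a Lipschitz loss, one then chooses a localized posterior, computes a relative entropy and tunes a free parameter \cite[Theorem~2.1 and Example~2.2]{alquier}. A bound for a deterministic parameter further requires removing the posterior average. Our proof shares the use of a data-independent distribution, but needs no variational formula, entropy or tuning.

The third is \emph{averaging over volume}, and it is the closest to our argument. Salem and Zygmund \cite{salem} bound the maximum of a random trigonometric polynomial by using that a large value persists on an interval; see also \cite[Chapter~6]{kahane}. Blanchard and Fleuret \cite[Proposition~2]{blanchard} use Fubini's theorem to bound the expected proportion of failures in a data-dependent set of fixed volume, and our last step is the same computation. In geometric terms, Lebesgue measure on an enlarged ball is a multiple of a fractional cover, as in Artstein-Avidan and Slomka \cite[Proposition~2.9]{artstein}. Replacing a parametric function by its supremum over a small ball is a device of Wald \cite{wald}.

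These ideas are classical, and we claim none of them. Our contribution is to combine a random center with a local supremum so that the theorems of \cite{reliablenet}, including their constants, follow with no geometric lemma.

\section{Problem Definition}
\label{sec_formulation}

This section recalls the model of \cite{reliablenet} and the slack that must be matched.

\subsection{Setup}

Let $Z=(X,Y)$ have law $P$, with labels in $\{1,\dots,K\}$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$. Each $\theta$ in a nonempty set $\Theta\subseteq\mathbb R^d$ gives measurable logits $f_\theta(x)\in\mathbb R^K$. The prediction $\hat y_\theta(x)$ is a measurably chosen index of a largest logit, and the confidence $c_\theta(x)$ is the largest softmax probability. For a fixed threshold $\varepsilon$, set
\begin{align*}
\JCW(\theta)&:=\Pr\{c_\theta(X)\ge\varepsilon,\ \hat y_\theta(X)\ne Y\},\\
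g_\theta(x,y)&:=\min\Bigl\{c_\theta(x)-\varepsilon,\ \max_{k\ne y}f_\theta(x)_k-f_\theta(x)_y\Bigr\}.
\end{align*}

\begin{assumption}[Bounded parameters]
\label{ass:bounded}
There is a finite $R>0$ with $\|\theta\|_2\le R$ for all $\theta\in\Theta$.\footnote{If $R=0$, then $\Theta$ is a single point and Theorem~\ref{thm_concentration} is immediate from \eqref{eq_hoeffding}.}
\end{assumption}

\begin{assumption}[Lipschitz violation]
\label{ass:lip}
There is a finite $L_g$ such that, for $z$ outside a $P$-null set, $|g_\theta(z)-g_{\theta'}(z)|\le L_g\|\theta-\theta'\|_2$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

We discard this null set from now on.\footnote{Letting the null set depend on $(\theta,\theta')$ is no more general under the standing continuity hypothesis \cite[Assumption~3.3]{reliablenet}: apply the inequality to pairs from a countable dense subset of $\Theta$ and pass to limits.}

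\subsection{The Smoothed Constraint}

Fix $\tau,\alpha,\rho\in(0,1)$ and positive constants $m_1,m_2$ with $m_2<m_1/(1+m_1)$. Put $b_\tau:=1+m_1\tau$. The smoothing function of Geletu et al.\ \cite{geletu} and the resulting loss are
\[
\zeta(\tau,s):=\frac{b_\tau}{1+m_2\tau e^{-s/\tau}},
\qquad
F_\theta(z):=\zeta(\tau,g_\theta(z)).
\]
The population and empirical surrogates are $\psi_\tau(\theta):=\mathbb E F_\theta(Z)$ and $\widehat\psi_{\tau,n}(\theta):=\frac1n\sum_{i=1}^nF_\theta(Z_i)$. Our slack is $t+\omega$, where
\begin{equation}
\label{eq_slack}
t:=b_\tau\sqrt{\frac{d\ln(n+1)+\ln(2/\rho)}{2n}},
\qquad
\omega:=\frac{b_\tau L_gR}{2\tau n}.
\end{equation}
The slack $\delta_n(\tau,\rho)$ of \cite{reliablenet} is the same sum with $\ln(3n)$ in place of $\ln(n+1)$. Hence $t+\omega<\delta_n(\tau,\rho)$ for every $n\ge1$.

\section{Methodology}
\label{sec_method}

We first record three elementary properties of the loss, as is also done in \cite{reliablenet}, and then give the guessing argument.

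\subsection{The Inner Approximation}

\begin{lemma}[Range, oscillation and conservatism]
\label{lem:loss}
Under Assumption~\ref{ass:lip}, for all $\theta,\theta'\in\Theta$:
\begin{itemize}
\item[(i)] $0\le F_\theta\le b_\tau$;
\item[(ii)] $|F_\theta-F_{\theta'}|\le\omega$ whenever $\|\theta-\theta'\|_2\le 2R/n$;
\item[(iii)] $\JCW(\theta)\le\psi_\tau(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
The logistic function $\sigma(x)=1/(1+e^{-x})$ satisfies $0<\sigma<1$ and $0<\sigma'=\sigma(1-\sigma)\le1/4$. Since $\zeta(\tau,s)=b_\tau\,\sigma(s/\tau-\ln(m_2\tau))$, part (i) holds and $F_\theta(z)$ is $b_\tau L_g/(4\tau)$-Lipschitz in $\theta$, which gives (ii). At a confident error, both terms defining $g_\theta$ are nonnegative, so $F_\theta\ge\zeta(\tau,0)\ge1$ because $m_2<m_1$. Taking expectations gives (iii).
\end{proof}

\subsection{Finite-Sample Feasibility from One Guess}

For a bounded measurable function $h$, write $D(h):=\frac1n\sum_{i=1}^nh(Z_i)-\int h\,dP$. If $h$ is fixed and takes values in $[0,b_\tau]$, Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) and the choice of $t$ give
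\begin{equation}
\label{eq_hoeffding}
\Pr\{|D(h)|>t\}\le 2e^{-2nt^2/b_\tau^2}=\rho\,(n+1)^{-d}.
\end{equation}

\begin{theorem}[Uniform concentration]
\label{thm_concentration}
If Assumptions~\ref{ass:bounded} and~\ref{ass:lip} hold, then the event
\[
\mathcal E:=\Bigl\{\sup_{\theta\in\Theta}\bigl|\widehat\psi_{\tau,n}(\theta)-\psi_\tau(\theta)\bigr|>t+\omega\Bigr\}
\]
has probability at most $\rho$.
\end{theorem}

\begin{proof}
Put $r:=R/n$. Independently of the sample, draw $U$ uniformly from the ball of radius $R+r$ about the origin, and set\footnote{Since $F_\theta$ and $\psi_\tau$ are continuous in $\theta$ and the ball about $U$ is open, the suprema defining $H$ and $\mathcal E$ may be taken over a fixed countable dense subset of $\Theta$. Thus $H(z)$ is jointly measurable in $(U,z)$, and $\mathcal E$ is an event. The parameter $\theta$ chosen below serves only to bound a probability over $U$ for one fixed sample, so it need not depend measurably on the sample.}
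\[
H(z):=\sup_{\theta'\in\Theta}F_{\theta'}(z)\,\mathbf 1\{\|\theta'-U\|_2<r\}.
\]
We estimate the probability that $|D(H)|>t$ in two ways.

\emph{Fix $U$.} Then $H$ is a fixed function with values in $[0,b_\tau]$, so \eqref{eq_hoeffding} applies to it.

\emph{Fix a sample in $\mathcal E$,} and choose $\theta$ with $|D(F_\theta)|>t+\omega$. The ball of radius $r$ about $\theta$ lies in the ball from which $U$ is drawn, so $\|\theta-U\|_2<r$ with probability $(r/(R+r))^d=(n+1)^{-d}$. When this happens, $0\le H-F_\theta\le\omega$ by Lemma~\ref{lem:loss}(ii). The sample mean and the true mean of $H-F_\theta$ then both lie in $[0,\omega]$, and so $|D(H)|\ge|D(F_\theta)|-\omega>t$.

By Fubini's theorem, the two estimates give
\[
(n+1)^{-d}\,\Pr(\mathcal E)\ \le\ \Pr\{|D(H)|>t\}\ \le\ (n+1)^{-d}\,\rho .\qedhere
\]
\end{proof}

\begin{theorem}[Finite-sample feasibility]
\label{thm_feasibility}
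Let Assumptions~\ref{ass:bounded} and~\ref{ass:lip} hold. Outside an event of probability at most $\rho$, the implication
\[
\widehat\psi_{\tau,n}(\theta)\le\alpha-(t+\omega)
\quad\Longrightarrow\quad
\JCW(\theta)\le\alpha
\]
holds for all $\theta\in\Theta$ at once, and hence for any parameter $\widehat\theta\in\Theta$ computed from the sample.
\end{theorem}

\begin{proof}
Outside $\mathcal E$, Lemma~\ref{lem:loss}(iii) gives $\JCW(\theta)\le\psi_\tau(\theta)\le\widehat\psi_{\tau,n}(\theta)+t+\omega$ for every $\theta\in\Theta$.
\end{proof}

Because $t+\omega<\delta_n(\tau,\rho)$, these two statements contain Theorems~4.5 and~4.6 of \cite{reliablenet}.

\begin{remark}[No net is implicit]
The factor $(n+1)^d$ can be smaller than the size of every net at scale $R/n$. For example, let $\Theta$ be the disc of radius $R$ in the plane. By Kershner's theorem \cite{kershner}, the least number of discs of radius $R/n$ that cover it is $(2\pi/\sqrt{27}+o(1))\,n^2$, or about $1.21\,n^2$. This exceeds $(n+1)^2$ for large $n$. The balls of a cover have to overlap, and a single guess does not pay for that overlap.
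\end{remark}

\section{Conclusion}
\label{sec_conclusion}

The finite-sample guarantee for ReliableNet follows from estimating one probability in two orders. Conditioning on the guess gives an upper bound by Hoeffding's inequality, and conditioning on the sample gives a lower bound by a ratio of volumes. This exchange replaces the construction of a net, the estimate of its size and the union bound, and it also lowers the required slack. Compactness of $\Theta$ and the boundary condition $\Pr\{g_\theta(Z)=0\}=0$, both assumed in \cite{reliablenet}, are not used.

\paragraph{Limitations and future work.}
The slack still has order $\sqrt{d\ln n/n}$, so it remains uninformative for networks with more parameters than observations. As in \cite{reliablenet}, the values $\tau$ and $\varepsilon$ must be fixed independently of the sample. The holdout certificates of \cite[Theorem~4.7]{reliablenet} concern one fixed model and are direct applications of the Hoeffding and Clopper--Pearson bounds; we claim no simplification of them. It would be useful to know whether a guess drawn near an independently pretrained model can yield informative bounds for realistic networks.

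\appendix
\section{Appendix}

For completeness, we recall the classical proof of the one inequality quoted in Section~\ref{sec_method}, which is also quoted in \cite{reliablenet}. It uses the same bound $\sigma'\le1/4$ as Lemma~\ref{lem:loss}.

\subsection{Concentration for a Single Function}

\begin{lemma}[Hoeffding \cite{hoeffding}]
\label{lem:hoeffding}
If $h$ is measurable with values in $[0,b]$, then $\Pr\{|D(h)|>s\}\le2e^{-2ns^2/b^2}$ for every $s>0$.
\end{lemma}

\begin{proof}
By scaling, take $b=1$. We may assume that $q:=\int h\,dP$ lies in $(0,1)$, since otherwise $D(h)=0$ almost surely. For $\lambda\ge0$, convexity gives $\mathbb Ee^{\lambda h(Z)}\le1-q+qe^\lambda$. The logarithm of the right side vanishes at $\lambda=0$ and has derivative $\sigma(\sigma^{-1}(q)+\lambda)\le q+\lambda/4$, so it is at most $q\lambda+\lambda^2/8$. Independence and Markov's inequality, with $\lambda=4s$, now give
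\[
\Pr\{D(h)>s\}\le e^{n(\lambda^2/8-\lambda s)}=e^{-2ns^2}.
\]
Applying this to $1-h$ bounds the other tail.
\end{proof}

\end{document}
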